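\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\er}{\mathrm{er}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rel}{\mathcal{R}}

\title{On the Dispensability of Irrelevant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helmbold and Long exhibited sources on which every accurate learning algorithm must rely mainly on irrelevant variables. They left open how far this effect extends when the relevant variables are dependent or of unequal strength. We determine its worst-case extent. Let $K$ variables and the label have an arbitrary unknown joint distribution, and let any number of further variables be independent noise. Then any classifier, given as a black box, can be stripped of all its irrelevant variables with probability $1-\delta$, at a cost of $\epsilon$ in expected error. This takes polynomial time and $O(K\log(K/\delta)/\epsilon^2)$ examples. If a fraction $\delta$ of the retained variables may be irrelevant, $O(K\log(1/\delta)/\epsilon^2)$ examples suffice. Neither bound depends on the total number of variables, and both are optimal. We extend the method to dependent irrelevant variables that can be resampled. Without resampling, and assuming that noisy parities are hard to learn, irrelevant variables can be necessary for every polynomial-time learner.
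\end{abstract}

\noindent\textbf{Keywords:} Feature Selection, Sample Complexity, Shapley Values, Learning Theory

\section{Introduction}

Someone who has trained an accurate classifier usually wants to know which of its variables matter, and would like to discard the rest. Helmbold and Long (2012) showed that this may be impossible. For certain sources, a vote consisting mostly of irrelevant variables has vanishing error, while every algorithm that keeps a constant fraction of its variables relevant has error bounded away from zero.

Their relevant variables are equally strong and conditionally independent given the class. Each is therefore correlated with the label, and more data eventually exposes it. Without these assumptions one might expect matters to be much worse. A relevant variable may be uncorrelated with the label. Scrambling any one variable may leave a classifier's accuracy unchanged. The classifier may combine relevant and irrelevant variables in a way that we cannot inspect, and there may be exponentially many irrelevant variables to rule out.

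This paper shows that none of this makes matters worse. Call a variable \emph{irrelevant} if it is independent of the label and the other variables taken together. Suppose that all but $K$ of the $N$ variables are irrelevant, and assume nothing else about the source. Let $h$ be any classifier. Theorem~\ref{t:main} shows how to fix some inputs of $h$ to constants so that, with probability $1-\delta$, every remaining input is relevant, and the expected error increases by at most $\epsilon$. The number of examples needed is
\begin{equation}\label{e:intro.clean}
O\left(\frac{K\ln(K/\delta)}{\epsilon^2}\right).
\end{equation}
If we ask only that the expected fraction of irrelevant variables be at most $\delta$, the number is
\begin{equation}\label{e:intro.exclusive}
O\left(\frac{K\ln(1/\delta)}{\epsilon^2}\right).
\end{equation}
The algorithms run in polynomial time, use $h$ only by evaluating it, and are not told $K$. Although they decide about $N$ variables simultaneously, neither bound contains even a logarithm of $N$.

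It follows that \emph{once the sample is a large multiple of the number of relevant variables, any learning algorithm can be made to use almost only relevant variables by doubling the sample.} The lower bound of Helmbold and Long uses $o(K)$ examples, and no choice of dependencies or strengths for the relevant variables could have moved the effect beyond order $K$.

Theorem~\ref{t:lower} shows that (\ref{e:intro.clean}) and (\ref{e:intro.exclusive}) are optimal up to constant factors for all small $\epsilon$ and $\delta$. It uses conditionally independent variables of equal strength, so the simplest sources are already the worst case. Theorem~\ref{t:noisefree} shows that, with fewer than $K$ examples, irrelevant variables can be necessary even when the labels are free of noise.

The method maintains a set of admitted variables, initially empty. On each example it compares $h$ with the restriction of $h$ to that set, and divides the difference in accuracy among the other variables according to their Shapley values. Each variable's share multiplies a weight, and the variable is admitted when its weight becomes large. An irrelevant variable's share is symmetric about zero, so any persistent loss of accuracy is credited to relevant variables. Each of these can absorb only a limited amount of credit before it is admitted. The \emph{squares} of the shares sum to a constant, whatever $h$ and $N$ are. This one fact limits both the noise in the relevant weights and the total chance of admitting an irrelevant variable.

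\paragraph{Relationship to Previous Work}
Classification with rare and weak features was studied by Donoho and Jin (2009), who also found that the best feature sets can consist mostly of false discoveries. Moryoussef and Kipnis (2026) treat a multiclass version. These analyses, like that of Helmbold and Long, concern parametric sources.

For unrestricted targets, selecting variables from examples alone can take a number of examples exponential in $K$ (Beretta, Harms and Koch, 2025). It also includes the junta problem of Blum (2003). Our results say that nearly all of this difficulty lies in obtaining some accurate classifier. Blum, Hellerstein and Littlestone (1995) gave general ways to confine a learner to relevant variables using membership queries to the target. We make no queries to the target and allow arbitrary label noise.

Knockoffs and conditional randomization tests (Cand\`es et al., 2018; Tansey et al., 2022) control false discoveries using any black-box predictor when the variables can be resampled. Shaer, Maman and Romano (2023) and Gr\"unwald, Henzi and Lardy (2024) give sequential versions based on betting. Our symmetry argument is the one underlying these methods. The analyses of their power that we know concern single tests or particular regression models (Katsevich and Ramdas, 2022; Wang and Janson, 2022). We are not aware of an earlier result showing, for arbitrary sources and classifiers, that variables certified as relevant retain the classifier's accuracy at the optimal sample size.

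We borrow several other ingredients.
\begin{itemize}
\item The values of Shapley (1953) have been used to select variables (Cohen, Dror and Ruppin, 2007), to apportion predictions and accuracy (Lundberg and Lee, 2017; Covert, Lundberg and Lee, 2020), and in independence testing (Teneggi et al., 2023). The bound on their squares follows quickly from a formula of Owen (1972), and we do not claim it as new.
\item Multiplicative weights on variables go back to Littlestone (1988). Our update is that of Cesa-Bianchi, Mansour and Stoltz (2007).
\item One of our admission rules adapts the step-up procedures of Benjamini and Hochberg (1995) and Wang and Ramdas (2022).
\item Section~\ref{s:resample} uses a Poisson equation as in Stein's method for Glauber dynamics (Bresler and Nagaraj, 2019; Reinert and Ross, 2019).
\end{itemize}

Section~\ref{s:tools} lists some inequalities. Section~\ref{s:scores} defines the model and apportions accuracy among variables. Section~\ref{s:learning} proves the main theorem and a faster rate for classifiers with small error. Section~\ref{s:lower} gives the lower bounds, and Section~\ref{s:relax} treats dependent irrelevant variables.

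\section{Basic inequalities}\label{s:tools}

The following facts are proved in the appendix. We write $[a]_+=\max\{a,0\}$, and $\clip(a)$ for the point of $[-1/2,1/2]$ nearest to $a$.

\begin{itemize}
\item For all real $a$ and all $w>0$,
\begin{align}
\ln(1+\clip(a))&\ge a-a^2, \label{e:log}\\
[w-2]_+&\le 2(w-1-\ln w). \label{e:psi}
\end{align}

\item Let $v$ map the subsets of a finite set $U$ to $[0,1]$. Order $U$ uniformly at random, and let $B_i$ be the set of elements preceding $i$. The \emph{Shapley values} $\phi_i=\E[v(B_i\cup\{i\})-v(B_i)]$ satisfy
\begin{equation}\label{e:shapley}
\sum_{i\in U}\phi_i^2\le \pi^2/4.
\end{equation}

\item Let $k$ be odd and $0\le a\le 1/(4\sqrt k)$. If $k$ independent votes are each correct with probability $1/2+a$, then
\begin{equation}\label{e:majority}
\PR{\text{the majority is correct}}\ge 1/2+a\sqrt k/2.
\end{equation}

\item Suppose that $k$ bits independently agree with a uniformly random label, each with probability $1/2+\gamma$. Then, for every classifier based on these bits,
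\begin{equation}\label{e:few}
\PR{\text{the classifier is correct}}\le 1/2+\gamma\sqrt k.
\end{equation}
\end{itemize}

\section{The contributions of relevant and irrelevant variables to accuracy}\label{s:scores}

A \emph{source} is a distribution on examples $(x,y)$, where $x=(x_1,\dots,x_N)$ and $y\in\{0,1\}$. The variables may take values in arbitrary spaces. The error of a classifier $h$ is $\er(h)=\PR{h(x)\ne y}$. We write $x_{-i}$ for the variables other than $x_i$.

Until Section~\ref{s:relax}, variable $i$ is \emph{irrelevant} if $x_i$ is independent of $(x_{-i},y)$. The remaining variables form the set $\Rel$ of \emph{relevant} variables, and $K\ge1$ is an upper bound on $|\Rel|$.

A \emph{reference point} is a random input $z$ in which each irrelevant coordinate has the same law as under the source and is independent of the other coordinates. A fresh example with its label removed is always a reference point. If the irrelevant variables are known to be fair coins, as in Helmbold and Long (2012), then a uniformly random bit string will also do. For a set $V$ of variables, let $h_{V,z}$ be the classifier obtained from $h$ by fixing each input $i\notin V$ to $z_i$.

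Given $h$, $V$, an example $(x,y)$ and a reference point $z$, we define \emph{scores} $s_1,\dots,s_N$ as follows. Let $U$ be the complement of $V$, and for $S\subseteq U$ let
\[
v(S)=\ind{h_{V\cup S,z}(x)=y}.
\]
Draw $2N$ independent uniformly random orderings of $U$. For $i\in U$, let $s_i$ be the average of $v(B_i\cup\{i\})-v(B_i)$ over these orderings. For $i\in V$, let $s_i=0$. Computing the scores takes $O(N^2)$ evaluations of $h$.

\begin{theorem}\label{t:scores}
Fix $h$ and $V$, and let $(x,y)$ and $z$ be independent. Then
\begin{enumerate}
\item[(a)] $\sum_i s_i=\ind{h_{V,z}(x)\ne y}-\ind{h(x)\ne y}$;
\item[(b)] $\E\left[\sum_i s_i^2\mid x,y,z\right]\le3$;
\item[(c)] if $i$ is irrelevant, then $s_i$ and $-s_i$ have the same law.
\end{enumerate}
\end{theorem}

\begin{proof}
For each ordering the increments telescope to $v(U)-v(\emptyset)$, which gives (a).

Given $x,y,z$, the score $s_i$ has mean $\phi_i$ and variance at most $1/(2N)$. By (\ref{e:shapley}), the expectation in (b) is at most $\pi^2/4+1/2<3$.

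For (c), let $i\in U$ be irrelevant. Then $x_i$ and $z_i$ are i.i.d.\ and independent of everything else, so exchanging them preserves the joint law. The exchange swaps $v(S)$ with $v(S\cup\{i\})$ for every $S\not\ni i$, and so it negates $s_i$.
\end{proof}

\section{Learning}\label{s:learning}

An algorithm outputs a set $V$ of variables together with a classifier that reads only $V$. Its expected error is taken over its sample and its coins.

\begin{definition}
An algorithm is \emph{$\delta$-clean} if $\PR{V\not\subseteq\Rel}\le\delta$ for every source. It is \emph{$\lambda$-exclusive} if $\E[|V\cap\Rel|/|V|]\ge\lambda$ for every source, where the ratio is $1$ when $V$ is empty.\footnote{Exclusiveness is due to Helmbold and Long, who take $V$ to be the variables on which the classifier actually depends. We count the variables selected for it to read. Our lower bounds, and our upper bounds for clean algorithms, hold under both conventions.}
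\end{definition}

\begin{theorem}\label{t:main}
There are two algorithms with the following properties. Each receives $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, black-box access to a classifier $h$, $m$ examples and $m$ reference points. Each runs in polynomial time, evaluates $h$ at $O(mN^2)$ points, and outputs a classifier of the form $h_{V,z}$.
\begin{itemize}
\item The first is $\delta$-clean for every $m$. Its expected error is at most $\er(h)+\epsilon$ whenever $m\ge200K\ln(K/\delta)/\epsilon^2$.
\item The second is $(1-\delta)$-exclusive for every $m$. Its expected error is at most $\er(h)+\epsilon$ whenever $m\ge200K\ln(1/\delta)/\epsilon^2$.
\end{itemize}
\end{theorem}

Both algorithms use the following \emph{admission procedure}, which has parameters $\eta,D>0$. It starts with $V_1=\emptyset$ and with $w_i=1$ for all $i$. In round $t=1,\dots,m$ it receives scores $s_{t,i}$, which are zero for $i\in V_t$, and updates
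\[
w_i\leftarrow w_i\bigl(1+\clip(\eta s_{t,i})\bigr).
\]
It then forms $V_{t+1}$ by adding variables to $V_t$ according to one of two rules.
\begin{itemize}
\item The \emph{strict rule} adds every $i$ with $w_i\ge2+D$.
\item The \emph{step-up rule} adds the largest set $A$, disjoint from $V_t$, whose members all satisfy $w_i\ge2+D/(|V_t|+|A|)$. A union of sets with this property also has it, so the largest one is unique. It can be found by sorting the weights.
\end{itemize}
The weight of a variable does not change after it is admitted.

Call the scores \emph{fair} if they are bounded and, for each $t$ and each $i\notin\Rel$, the conditional law of $s_{t,i}$ given the earlier rounds is symmetric about zero. Let $W=\sum_{t,i}s_{t,i}^2$. The next two lemmas treat the irrelevant and the relevant variables in turn.

\begin{lemma}\label{l:irrelevant}
Suppose that the scores are fair, and fix $t$. Under the strict rule, $\E|V_t\setminus\Rel|\le2\eta^2\E[W]/D$. Under the step-up rule, the same bound holds for $\E[|V_t\setminus\Rel|/\max\{|V_t|,1\}]$.
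\end{lemma}

\begin{proof}
Let $w_i$ denote the final weight of a variable $i\notin\Rel$. By symmetry, both $s_{t,i}$ and $\clip(\eta s_{t,i})$ have conditional mean zero in every round. Hence $\E[w_i]=1$, and (\ref{e:log}) gives $\E[\ln w_i]\ge-\eta^2\E\sum_ts_{t,i}^2$. Applying (\ref{e:psi}) and summing,
\begin{equation}\label{e:budget}
\E\sum_{i\notin\Rel}[w_i-2]_+\le2\eta^2\E[W].
\end{equation}
Under the strict rule, each member of $V_t$ has $w_i-2\ge D$. Under the step-up rule, each has $w_i-2\ge D/|V_t|$, since the admitted set only grows. Both claims now follow from (\ref{e:budget}).
\end{proof}

\begin{lemma}\label{l:relevant}
Let $\Lambda=K\ln(9+5D)$ for the strict rule, and $\Lambda=K\ln(9+5D/K)$ for the step-up rule. If the scores are fair, then
\[
\E\sum_{t,i}s_{t,i}\le\frac\Lambda\eta+\eta\,\E[W].
\]
\end{lemma}

\begin{proof}
We first show that the final weights always satisfy
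\begin{equation}\label{e:cap}
\sum_{i\in\Rel}\ln w_i\le\Lambda.
\end{equation}
Let $t(i)$ be the last round $t\le m$ with $i\notin V_t$. Let $w_i^-$ be the weight of $i$ at the start of that round, so that $w_i\le1.5\,w_i^-$. Under the strict rule $w_i^-<2+D$, and (\ref{e:cap}) follows.

Under the step-up rule, we claim that the $j$th largest of the numbers $w_i^-$ is less than $2+D/j$. Suppose instead that a set $J$ of $j$ variables all have $w_i^-\ge2+D/j$. Let $t=\max_{i\in J}t(i)$ and $A=J\setminus V_t$. Then $A$ is nonempty and $|V_t|+|A|\ge j$. Each $i\in A$ has $t(i)=t$, so it starts round $t$ with weight at least $2+D/(|V_t|+|A|)$. This is impossible for $t=1$. For $t>1$ it means that $A$ could have been joined to the set added in round $t-1$, contradicting the maximality of that set. Therefore
\[
\sum_{i\in\Rel}\ln w_i\le\sum_{j=1}^K\ln\left(3+\frac{1.5D}j\right)\le K\ln\left(3+\frac{1.5D}K\right)+\ln\frac{K^K}{K!}\le\Lambda,
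\]
where we used $K^K/K!\le e^K$. This proves (\ref{e:cap}).

Combining (\ref{e:log}) with (\ref{e:cap}) gives $\eta\sum_{i\in\Rel}\sum_ts_{t,i}\le\Lambda+\eta^2W$. Now take expectations, recalling that the scores of irrelevant variables have mean zero.
\end{proof}

The next lemma sets the parameters. We need values $T>1$ only in Section~\ref{s:resample}.

\begin{lemma}\label{l:tuned}
Let $T\ge1$, $\eta=\epsilon/(6T)$ and $D=\epsilon^2m/(6T\delta)$, where $\delta\le1/2$. Suppose that the scores are fair and $\E[W]\le3Tm$. Then the bounds of Lemma~\ref{l:irrelevant} are at most $\delta$. Moreover, let $Q=K/\delta$ for the strict rule and $Q=1/\delta$ for the step-up rule. If $m\ge200\,TK\ln(Q)/\epsilon^2$, then
\[
\frac1m\,\E\sum_{t,i}s_{t,i}\le\epsilon.
\]
\end{lemma}

\begin{proof}
The first claim follows by substitution. For the second, let $b=\epsilon^2m/(TK)$. Under either rule $\Lambda\le K\ln(9+bQ)$, so Lemma~\ref{l:relevant} bounds the left-hand side by
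\[
\frac{6\epsilon\ln(9+bQ)}b+\frac\epsilon2.
\]
Since $b\ge200\ln Q\ge138$, we have $\ln(9+bQ)\le\ln(2b)+\ln Q\le b/24+b/200<b/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Run the admission procedure with the parameters of Lemma~\ref{l:tuned} for $T=1$. The first algorithm uses the strict rule and the second uses the step-up rule. In round $t$, compute the scores of Section~\ref{s:scores} from $h$, $V_t$, the $t$th example and the $t$th reference point $z^t$. At the end, choose $t$ uniformly from $\{1,\dots,m\}$ and output $V_t$ and $h_{V_t,z^t}$.

By parts (b) and (c) of Theorem~\ref{t:scores}, the scores are fair and $\E[W]\le3m$. The $t$th example is independent of $(V_t,z^t)$, so part (a) gives
\[
\frac1m\sum_t\E\left[\er(h_{V_t,z^t})\right]-\er(h)=\frac1m\,\E\sum_{t,i}s_{t,i}.
\]
All the claims now follow from Lemma~\ref{l:tuned}.
\end{proof}

We may take $h$ to be the output of any learner, and use further examples as reference points.

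\begin{corollary}\label{c:convert}
Every learning algorithm that uses $m_0$ examples can be converted into a $(1-\delta)$-exclusive one that uses $m_0+O(K\ln(1/\delta)/\epsilon^2)$ examples, and into a $\delta$-clean one that uses $m_0+O(K\ln(K/\delta)/\epsilon^2)$ examples. On each source with at most $K$ relevant variables, the expected error increases by at most $\epsilon$. The conversion preserves polynomial running time. It also preserves any hypothesis class that is closed under fixing inputs.
\end{corollary}

When $h$ has small error, the rate improves from $1/\sqrt m$ to nearly $1/m$.

\begin{theorem}\label{t:fast}
For $m\ge2$, there is a polynomial-time $\delta$-clean algorithm that uses $h$, $m$ examples and $O(m\ln m)$ reference points, and has expected error at most
\[
3\,\er(h)+\frac{90K\ln(9+5m/\delta)}m.
\]
\end{theorem}

\begin{proof}
Use the strict rule with $\eta=1/30$ and $D=m/\delta$. In round $t$, let $g_t$ be the majority vote of the classifiers $h_{V_t,z}$ over $\lceil200\ln m\rceil$ fresh reference points $z$. Let $\omega_t$ be the indicator that $g_t$ errs on the $t$th example $(x,y)$. Compute the scores of Section~\ref{s:scores} with one more reference point, and multiply them by $\omega_t$. At the end, output $V_t$ and $g_t$ for a uniformly random $t$. The expected error is $M/m$, where $M=\E\sum_t\omega_t$.

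The exchange used to prove Theorem~\ref{t:scores}(c) does not affect $\omega_t$, so the scores are fair. By part (b), $\E[W]\le3M\le3m$. Lemma~\ref{l:irrelevant} then shows that the algorithm is $\delta$-clean.

Let $q_t$ be the probability, over $z$ alone, that $h_{V_t,z}(x)\ne y$. By Hoeffding's inequality, $\PR{\omega_t=1,\ q_t<0.45}\le1/m$. So part (a) gives
\[
\E\sum_is_{t,i}\ge\E[\omega_tq_t]-\er(h)\ge0.45\,(\E[\omega_t]-1/m)-\er(h).
\]
Summing over $t$ and applying Lemma~\ref{l:relevant},
\[
0.45(M-1)-m\,\er(h)\le30\Lambda+0.1M.
\]
Since $\Lambda>2$, this implies $M\le3m\,\er(h)+90\Lambda$.
\end{proof}

\section{Lower bounds}\label{s:lower}

The bounds in this section apply to arbitrary algorithms. In each, the classifier $h$ is fixed in advance and can be given to the algorithm. The irrelevant variables are fair coins, so reference points are free. We choose the source at random, and conclude that some fixed source is at least as bad as the average.

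\subsection{Optimality of Theorem~\ref{t:main}}

\begin{theorem}\label{t:lower}
Let $K$ be odd, $0<\epsilon\le1/32$ and $0<\delta\le2^{-28}$. Let $h$ be the majority vote of $N=K$ boolean variables. Suppose that an algorithm using $m$ examples either
\begin{itemize}
\item is $\delta$-clean and has $m\le K\ln(K/\delta)/(1024\epsilon^2)$, or
\item is $(1-\delta)$-exclusive and has $m\le K\ln(1/\delta)/(1024\epsilon^2)$.
\end{itemize}
Then its expected error exceeds $\er(h)+\epsilon$ on some source whose variables are conditionally independent given the label.
\end{theorem}

\begin{proof}
Let $\gamma=8\epsilon/\sqrt K$, and put each variable in $\Rel$ independently with probability $1/2$. The label is uniform. Relevant variables agree with it with probability $1/2+\gamma$, and the others with probability $1/2$, all independently. Averaged over $\Rel$, the votes of $h$ are independently correct with probability $1/2+\gamma/2$. So (\ref{e:majority}) gives $\E[\er(h)]\le1/2-2\epsilon$.

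By (\ref{e:few}) and Jensen's inequality, the algorithm's expected error is at least $1/2-8\epsilon\sqrt{\E|V|/K}$. It therefore suffices to show that $\E|V|<K/64$.

If variable $i$ agrees with the label on $m_i$ examples, its likelihood ratio is
\[
L_i=(1+2\gamma)^{m_i}(1-2\gamma)^{m-m_i}.
\]
Given the sample, the events $i\notin\Rel$ are independent and have probabilities $1/(1+L_i)$. Set $B=\sqrt{K/\delta}$ in the first case and $B=\sqrt{1/\delta}$ in the second. In both cases $\E[L_i]\le(1+4\gamma^2)^m\le\sqrt B$. By Markov's inequality, the expected number of variables with $L_i>B$ is at most $K/\sqrt B\le\delta^{1/4}K$.

Let $n$ be the number of variables in $V$ with $L_i\le B$. Given the sample and the algorithm's coins, each of these is irrelevant with probability at least $1/(2B)$. In the first case, using concavity and $n\le K$,
\[
\delta\ge\E\left[1-e^{-n/(2B)}\right]\ge\frac{\E[n]}K\left(1-e^{-K/(2B)}\right)\ge\frac{\E[n]}K\cdot\frac{\sqrt\delta}4.
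\]
In the second case, $\delta\ge\E[n]/(2BK)$. Either way $\E[n]\le4\sqrt\delta K$. Hence $\E|V|\le(4\sqrt\delta+\delta^{1/4})K<K/64$.
\end{proof}

\subsection{Fewer examples than relevant variables}

The next bound applies to any fixed degree of exclusiveness, however slight.

\begin{theorem}\label{t:noisefree}
For each large $K$ there are a classifier $h$ and a family of sources with at most $K$ relevant variables, on all of which $\er(h)=0$, such that the following holds. Every $\lambda$-exclusive algorithm using $m\le K$ examples has expected error at least
\[
\frac\lambda2\left(1-\frac mK\right)-o(1)
\]
on some source in the family, as $K\to\infty$.
\end{theorem}

\begin{proof}
Let $a=\lceil\sqrt K\rceil$. There are $a$ address bits and $2^a$ data bits, and $h$ returns the data bit at the given address. A source is specified by a list of $K-a$ addresses. To generate an example, take the address at a uniformly random position in the list, set all data bits by fair coin flips, and let $y=h(x)$. Data bits whose addresses are not listed are irrelevant.

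Choose the entries of the list independently and uniformly. If $|V|>2^{a/2}$, then the relevant fraction of $V$ is at most $K2^{-a/2}=o(1)$. So $|V|\le2^{a/2}$ with probability at least $\lambda-o(1)$.

Now condition on the training examples, the list positions that they used, and the algorithm's coins. With probability at least $1-m/(K-a)=1-m/K-o(1)$, the test example uses a new position, and its address is then uniform. If also $|V|\le2^{a/2}$, the addressed bit lies outside $V$ with probability $1-o(1)$. In that event the prediction is wrong with probability $1/2$.
\end{proof}

\section{Relaxations of the independence assumption}\label{s:relax}

So far, a variable that depends on other variables has been counted as relevant. In this section the variables take finitely many values, and we use a more liberal definition: variable $i$ is \emph{irrelevant} if $x_i$ is conditionally independent of $y$ given $x_{-i}$. We reinterpret $\Rel$, $K$, ``clean'' and ``exclusive'' accordingly.

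\subsection{Variables that can be resampled}\label{s:resample}

In the spirit of Cand\`es et al.\ (2018), assume that we can resample any set of variables from its conditional law given the other variables. Nothing is assumed known about the label.

Some limit on redundancy is needed, since two exact copies of the label would both be irrelevant. Let $r(x)=\E[2y-1\mid x]$, and let $x_V$ denote the variables in $V$. Let $P_V$ be the transition operator of the Markov chain that picks $i$ uniformly from $\{1,\dots,N\}$ and resamples $x_i$ if $i\notin V$. For a positive integer $T$, define
\[
\rho(T)=\max_V\ \E\left|(P_V^{TN}r)(x)-\E[r(x)\mid x_V]\right|.
\]
Thus $\rho(T)$ is small if $T$ sweeps of resampling nearly erase the information that the resampled variables carry about the label.

For example, suppose that the Poincar\'e inequality
\begin{equation}\label{e:poincare}
\E\,\Var(f\mid x_V)\le\tau\sum_{i\notin V}\E\,\Var(f\mid x_{-i})
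\end{equation}
holds for all $f$ and $V$. Then each $P_V$ is positive semidefinite, and has norm at most $1-1/(\tau N)$ on the orthogonal complement of the functions of $x_V$. So $\rho(T)\le e^{-T/\tau}$. If the irrelevant variables are jointly independent of the relevant variables and the label, then (\ref{e:poincare}) is needed only for the law of the relevant variables. In that case the irrelevant variables may depend on one another arbitrarily.

\begin{theorem}\label{t:resample}
Given $h$, $T$, $\epsilon$, $\delta\le1/2$ and the ability to resample, expected error at most $\er(h)+\epsilon+\rho(T)$ is achieved
\begin{itemize}
\item by a $\delta$-clean algorithm, whenever $m\ge200\,TK\ln(K/\delta)/\epsilon^2$, and
\item by a $(1-\delta)$-exclusive algorithm, whenever $m\ge200\,TK\ln(1/\delta)/\epsilon^2$.
\end{itemize}
Both algorithms run in time polynomial in $N$, $T$ and $m$.
\end{theorem}

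\begin{proof}
Let $g_V$ be the randomized classifier that resamples all variables outside $V$ and then applies $h$. It reads only $V$. We construct fair scores that satisfy, for each $V$,
\begin{equation}\label{e:goal}
\E\sum_is_i\ge\er(g_V)-\er(h)-\rho(T)\qquad\text{and}\qquad\E\sum_is_i^2\le3T.
\end{equation}
The theorem then follows from Lemma~\ref{l:tuned} on outputting $g_{V_t}$ for a uniformly random $t$.

Write $P=P_V$, $E_if=\E[f\mid x_{-i}]$, $\Pi f=\E[f\mid x_V]$ and $\langle f,g\rangle=\E[f(x)g(x)]$. These three operators are self-adjoint, and $\sum_{i\notin V}(I-E_i)=N(I-P)$. The function $u=\frac1N\sum_{j=0}^{TN-1}P^jh$ takes values in $[0,T]$ and satisfies
\begin{equation}\label{e:poisson}
\sum_{i\notin V}(I-E_i)u=h-P^{TN}h.
\end{equation}
One run of the chain from $x$ gives an unbiased estimate of $u(x)$ that lies in $[0,T]$. Let $\hat u(x)$ be the average of $NT$ such estimates. Its variance is at most $T/(4N)$.

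For $i\notin V$, obtain $x^{(i)}$ from $x$ by resampling variable $i$, and set
\[
s_i=(2y-1)\left(\hat u(x)-\hat u(x^{(i)})\right),
\]
using independent runs for the two terms. For $i\in V$, set $s_i=0$. If $i$ is irrelevant, then $x$ and $x^{(i)}$ are exchangeable given $(x_{-i},y)$. So the scores are fair.

We have $\E[s_i]=\langle r,(I-E_i)u\rangle$ for $i\notin V$, and $\er(g_V)-\er(h)=\langle r,h-\Pi h\rangle$. By (\ref{e:poisson}),
\[
\E\sum_is_i=\langle r,h-\Pi h\rangle-\langle P^{TN}r-\Pi r,h\rangle,
\]
which gives the first part of (\ref{e:goal}). Also $\E(u(x)-u(x^{(i)}))^2=2\langle u,(I-E_i)u\rangle$. Using (\ref{e:poisson}) again,
\[
\E\sum_is_i^2\le2\langle u,h-P^{TN}h\rangle+2N\cdot\frac T{4N}\le3T.\qedhere
\]
\end{proof}

\subsection{Variables that cannot be resampled}

Without resampling, a single unknown dependency among the irrelevant variables can make them necessary for efficient algorithms, however large a polynomial number of examples is available.

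Fix a small rational $\beta>0$, and let $\beta'=\beta^2/(\beta^2+(1-\beta)^2)$. Put each of $N$ boolean variables in $\Rel$ independently with probability $\beta'$. We ignore the exponentially unlikely cases in which $\Rel$ or its complement is empty. The source $\mathcal S_\Rel$ uses two independent bits $e$ and $e'$, each equal to $1$ with probability $\beta$.
\begin{itemize}
\item The relevant variables are uniform, and $y=e\oplus\bigoplus_{i\in\Rel}x_i$.
\item Independently, the irrelevant variables are uniform subject to having parity $e'$.
\end{itemize}
Thus the irrelevant variables are jointly independent of the relevant ones and the label. Every proper subset of them consists of independent fair coins. The parity of \emph{all} the variables predicts the label with error less than $2\beta$.

Let $\mathcal L_\Rel$ be the noisy parity source in which $x$ is uniform and $y$ differs from $\bigoplus_{i\in\Rel}x_i$ independently with probability $\beta'$. The \emph{LPN assumption} (Blum et al., 1993) says that no polynomial-time algorithm distinguishes examples of $\mathcal L_\Rel$ from uniformly random pairs $(x,y)$ with non-negligible advantage. We use the form in which the secret is drawn from the noise distribution. It is equivalent to the form with a uniform secret (Applebaum et al., 2009).

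\begin{theorem}\label{t:lpn}
Under the LPN assumption, the following holds for every constant $c>0$ and every polynomial-time learner whose classifiers can be evaluated in polynomial time. On examples from $\mathcal S_\Rel$, with probability $1-o(1)$, its classifier either reads all $N$ variables or has error greater than $1/2-N^{-c}$. In particular, if the learner is $\lambda$-exclusive, its expected error is at least $(\lambda-\beta')/2-o(1)$.
\end{theorem}

\begin{proof}
We first convert examples of $\mathcal L_\Rel$ into examples of $\mathcal S_\Rel$ without knowing $\Rel$. Let $b=y\oplus x_1\oplus\dots\oplus x_N$. Under $\mathcal S_\Rel$ we have $b=e\oplus e'$, and the probability of $(x,y)$ is proportional to $\beta^{e+e'}(1-\beta)^{2-e-e'}$. Conditioned on $b=1$, the example is therefore uniform subject to $b=1$. Conditioned on $b=0$, it has the law of $\mathcal L_\Rel$ conditioned on $b=0$. Under $\mathcal L_\Rel$, the event $b=0$ has probability $1/2$. So we can draw $b$ first and then use rejection sampling.

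Given pairs that are either uniform or drawn from $\mathcal L_\Rel$, apply this conversion and run the learner to obtain a classifier $g$. Test $g$ on polynomially many fresh, unconverted pairs, and accept if its empirical error is below $1/2-N^{-c}/2$. If the pairs are uniform, we accept with probability $o(1)$.

Now suppose that the pairs come from $\mathcal L_\Rel$, and that $g$ omits some variable and has error at most $1/2-N^{-c}$ on $\mathcal S_\Rel$. The omitted variable is irrelevant, since otherwise the error would be $1/2$. So the variables that $g$ reads are uniform under both sources, and only the rate of label noise differs. Since $\beta'<\beta$, the error of $g$ on $\mathcal L_\Rel$ is also at most $1/2-N^{-c}$, and we accept with probability $1-o(1)$. By the LPN assumption, such a $g$ is produced with probability $o(1)$.

Finally, the expected fraction of relevant variables in $V$ is at most $\beta'+\PR{|V|<N}$. So a $\lambda$-exclusive learner omits a variable with probability at least $\lambda-\beta'$.
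\end{proof}

\section{Conclusions}

When the irrelevant variables are independent noise, the need for them is a small-sample effect. The sample size at which it ends is of the order of the number of relevant variables. This holds whatever the dependence among the relevant variables, the noise in the labels, the complexity of the classifier and the total number of variables. Accurate prediction does not by itself validate the variables that a classifier uses. However, any accurate classifier can be turned into one whose variables are validated, and we have determined the worst-case number of additional examples up to constant factors.

When the irrelevant variables depend on one another, the same method applies if they can be resampled and the resampling mixes quickly. Without resampling the problem can be computationally intractable. We do not know which natural families of dependent variables permit the same guarantees when their distribution must be learned from unlabeled data.

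\appendix
\section{Appendices}

\subsection{Proof of (\ref{e:log}) and (\ref{e:psi})}

For $|a|\le1/2$, the function $\ln(1+a)-a+a^2$ has derivative $a(1+2a)/(1+a)$, so its minimum is $0$, attained at $a=0$. For $a>1/2$ we have $a-a^2\le1/4<\ln(3/2)$. For $a<-1/2$ we have $a-a^2\le-3/4<\ln(1/2)$.

The right-hand side of (\ref{e:psi}) is nonnegative. It is at least $w-2$ because $\ln w\le w/2$.

\subsection{Proof of (\ref{e:shapley})}

Generate the ordering by giving the elements independent uniform times in $[0,1]$. Conditioning on the time of $i$ gives the formula of Owen (1972),
\[
\phi_i=\int_0^1d_i(p)\,dp,\qquad d_i(p)=\E\left[v(S_p\cup\{i\})-v(S_p\setminus\{i\})\right],
\]
where $S_p$ contains each element independently with probability $p$. The random variables $\xi_i=(\ind{i\in S_p}-p)/\sqrt{p(1-p)}$ are orthonormal with mean zero, and $\E[v(S_p)\xi_i]=\sqrt{p(1-p)}\,d_i(p)$. Bessel's inequality gives
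\[
p(1-p)\,\|d(p)\|_2^2\le\Var(v(S_p))\le1/4.
\]
Therefore
\[
\|\phi\|_2\le\int_0^1\|d(p)\|_2\,dp\le\int_0^1\frac{dp}{2\sqrt{p(1-p)}}=\frac\pi2.
\]

\subsection{Proof of (\ref{e:majority}) and (\ref{e:few})}

Let $k=2j+1$. The probability in (\ref{e:majority}) equals $1/2$ at $a=0$. Its derivative with respect to $a$ is
\[
k\binom{2j}j4^{-j}(1-4a^2)^j\ge\frac k{\sqrt{2k}}\,(1-2ka^2)\ge\frac{\sqrt k}2.
\]

For (\ref{e:few}), the two class-conditional distributions have Bhattacharyya coefficient $(1-4\gamma^2)^{k/2}$. Their total variation distance is thus at most $\sqrt{1-(1-4\gamma^2)^k}\le2\gamma\sqrt k$. The best possible accuracy is $1/2$ plus half of this distance.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
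\item Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. \emph{J. Royal Statistical Society B}, 1995.
\item L. Beretta, N. Harms and C. Koch. Feature selection and junta testing are statistically equivalent. Preprint, 2025.
\item A. Blum. Learning a function of $r$ relevant variables. \emph{COLT}, 2003.
\item A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\item A. Blum, L. Hellerstein and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. \emph{J. Computer and System Sciences}, 1995.
\item G. Bresler and D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. \emph{Annals of Applied Probability}, 2019.
\item E. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. Royal Statistical Society B}, 2018.
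\item N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\item S. Cohen, G. Dror and E. Ruppin. Feature selection via coalitional game theory. \emph{Neural Computation}, 2007.
\item I. Covert, S. Lundberg and S.-I. Lee. Understanding global feature contributions with additive importance measures. \emph{NeurIPS}, 2020.
\item D. Donoho and J. Jin. Feature selection by higher criticism thresholding achieves the optimal phase diagram. \emph{Phil. Trans. Royal Society A}, 2009. arXiv:0812.2263.
\item P. Gr\"unwald, A. Henzi and T. Lardy. Anytime-valid tests of conditional independence under model-X. \emph{J. American Statistical Association}, 2024.
\item D. P. Helmbold and P. M. Long. On the necessity of irrelevant variables. \emph{J. Machine Learning Research}, 2012. arXiv:1203.2557.
\item E. Katsevich and A. Ramdas. On the power of conditional independence testing under model-X. \emph{Electronic J. Statistics}, 2022.
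\item N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\item S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.
\item G. Moryoussef and A. Kipnis. Multiclass classification with rare useful features. arXiv:2611.02255, 2026.
\item G. Owen. Multilinear extensions of games. \emph{Management Science}, 1972.
\item G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Annals of Applied Probability}, 2019.
\item S. Shaer, G. Maman and Y. Romano. Model-X sequential testing for conditional independence via testing by betting. \emph{AISTATS}, 2023.
\item L. S. Shapley. A value for $n$-person games. \emph{Contributions to the Theory of Games II}, 1953.
\item W. Tansey, V. Veitch, H. Zhang, R. Rabadan and D. Blei. The holdout randomization test for feature selection in black box models. \emph{J. Computational and Graphical Statistics}, 2022.
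\item J. Teneggi, B. Bharti, Y. Romano and J. Sulam. SHAP-XRT: the Shapley value meets conditional independence testing. \emph{Trans. Machine Learning Research}, 2023.
\item R. Wang and A. Ramdas. False discovery rate control with e-values. \emph{J. Royal Statistical Society B}, 2022.
\item W. Wang and L. Janson. A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika}, 2022.
\end{list}}

\end{document}
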